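# Among Symmetric Pixel-Error Losses, Only the Square Guarantees Convergence of Deep Restoration Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

The deep restoration prior (DRP) method solves an inverse problem with a network trained to undo a different degradation. Its convergence theory assumes training under the squared loss. We show that this assumption is necessary among continuous, polynomially bounded losses that sum a nondecreasing function of the absolute pixel errors. We consider Bayes-optimal networks, least-squares data terms, and steps without over-relaxation. Suppose that the degradation sees at least four directions that the measurements miss. Then every such nonquadratic loss has a smooth, strongly log-concave prior on which DRP fails to converge from almost every initialization, for all measurements in a prescribed ball. For the $\ell_1$ loss and periodic bicubic downsampling, the optimal networks of such priors approximate every continuous map on compact sets. As a result, any method that sees the network to finite precision needs, in the worst case, exponentially many calls to find an approximate fixed point. For the $\ell_1$ loss and invertible degradations, we determine the worst-case limiting residual of DRP up to an absolute constant.

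## 1 Introduction

Imaging inverse problems are usually ill-posed, and pre-trained networks are a common source of the missing prior information. Plug-and-play (PnP) methods and regularization by denoising use a denoiser for this purpose (Venkatakrishnan et al., 2013; Romano et al., 2017). Hu et al. (2023) introduced *deep restoration priors (DRP)*, which can use a network trained for any linear degradation. They proved an $O(1/t)$ convergence rate when the degradation is injective and the network is the *minimum mean-squared error (MMSE)* estimator.

Many restoration networks are trained under other losses. The original SwinIR uses the $\ell_1$ loss for super-resolution and the Charbonnier loss for denoising (Liang et al., 2021). Hu et al. name the $\ell_1$ loss as a case outside their theory. An extension looks plausible, at least for log-concave priors, since every posterior is then unimodal and the MMSE version of DRP solves a convex problem.

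We show that the extension fails, even for smooth, strongly log-concave priors and perfect training. Among symmetric losses on pixel errors, only the square makes DRP converge for all such priors. For $\ell_1$ super-resolution networks accessed to finite precision, no other algorithm can find the fixed points efficiently in the worst case. For $\ell_1$ networks with invertible degradations, the $O(1/t)$ rate holds down to an error floor, whose worst-case order we determine.

The proofs are in the appendix.

## 2 Background

**Inverse Problems.** The goal is to recover $x\in\mathbb R^n$ from $y=Ax+e$, where $A$ is known and $e$ is noise. We use the data-fidelity term $g(x)=\frac12\|Ax-y\|^2$. Vector norms are Euclidean unless marked otherwise.

**Networks as Priors.** One group of convergence results constrains the network, through Lipschitz conditions (Ryu et al., 2019) or its architecture (Hurault et al., 2022; Pritchard and Parhi, 2026). Another assumes MMSE estimation (Xu et al., 2020; Hu et al., 2023, 2025; Pritchard and Parhi, 2025). Analyses of mismatched networks give upper bounds with an additive error term (Shoushtari et al., 2022; Xu et al., 2026). Terris et al. (2024) assume that degradation followed by restoration is a projection. They also observe that DRP ignores the network output in the null space of the degradation.

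On the negative side, Reehorst and Schniter (2019) showed that common denoisers have nonsymmetric Jacobians, so that their residuals are not gradients. Instabilities with learned denoisers have also been reported (Nayak, 2021). These results concern particular denoisers. They do not decide whether the choice of loss alone can destroy convergence.

**Bayes Estimators under Other Losses.** Under regularity conditions, the losses whose Bayes estimator is always the mean are the Bregman divergences (Banerjee et al., 2005). Differing from the mean does not in itself prevent convergence: the maximum a posteriori denoiser of a log-concave prior is a convex proximal map. Closest to our constructions is the work of Barnes et al. (2024). They characterize the priors with linear $\ell_q$ denoisers for $1\le q\le2$, and use modulated Gaussians as examples for $q>2$. We also modulate Gaussians, and we exploit the classical fact that skewness separates the median from the mean (Hall, 1980).

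**Our contribution.** Under the assumptions of Section 4, we prove three results. (1) We characterize the losses for which DRP always converges, for each pair of measurement and degradation operators satisfying a rank condition. This includes denoisers. (2) We characterize the degradations whose $\ell_1$-optimal networks can approximate arbitrary maps, and deduce a query lower bound for all algorithms. (3) We give matching bounds on the error floor of DRP under the $\ell_1$ loss. To our knowledge, non-convergence with a Bayes-optimal network and a log-concave prior had not been shown before, even for the $\ell_1$ denoiser.

## 3 Deep Restoration Prior with a General Loss

The network is trained on the problem

$$s=Hx+\sigma w,\qquad x\sim p_x,\quad w\sim\mathcal N(0,I),\quad \sigma>0,$$

with $H\in\mathbb R^{p\times n}$ and $n\ge2$. We take $H$ to have full row rank and write $H^+$ for its pseudoinverse. This loses nothing, since $s$ can be replaced by its coordinates in an orthonormal basis of the range of $H$. Perfect training under a pixel-error loss $\rho$ gives

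$$R_\rho(s)=\arg\min_{a\in\mathbb R^n}\ \mathbb E\Big[\sum_{i=1}^n\rho(x_i-a_i)\,\Big|\,s\Big].$$

For $\rho(z)=z^2$ this is the posterior mean, denoted $R_2$. For $\rho(z)=|z|$ it is the pixelwise posterior median.

> **Algorithm 1** DRP (Hu et al., 2023) with the network $R_\rho$
>
> **input:** $x^0\in\mathbb R^n$ and $\gamma,\tau>0$
>
> **for** $k=1,2,\dots$
>
> $\qquad z^k\leftarrow x^{k-1}-\gamma\tau\big(x^{k-1}-R_\rho(Hx^{k-1})\big)$
>
> $\qquad x^k\leftarrow$ any minimizer of $\frac12\|H(x-z^k)\|^2+\gamma g(x)$

For $R_2$, the fixed points are stationary points of

$$f=g+h,\qquad h(x)=-\tau\sigma^2\log p_s(Hx),$$

where $p_s$ is the density of $s$. Another loss need not target this objective, so we measure progress by the *fixed-point residual*

$$r_k=r(x^{k-1})=\frac{\|H(x^k-x^{k-1})\|}{\gamma\tau}.$$

It does not depend on which minimizer is selected. Convergence to any limit forces $r_k\to0$. In the setting of Hu et al., their proof gives $\frac1t\sum_{k\le t}r_k^2=O(1/t)$.

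## 4 Convergence Analysis of DRP

We first identify the losses that guarantee convergence. We then turn to super-resolution and to the size of the error floor.

**Assumption 1.** *The loss $\rho$ is continuous, even, nondecreasing on $[0,\infty)$, and not identically zero. It satisfies $\rho(0)=0$ and $\rho(z)\le M(1+|z|)^M$ for some $M$.*

This covers $|z|^q$ for all $q>0$, the Charbonnier, Huber and Cauchy losses, and their positive combinations. Convexity is not required.

**Assumption 2.** *The prior is regular: $p_x\propto e^{-V}$, where $V$ is smooth and $a_1I\preceq\nabla^2V\preceq a_2I$ for some $a_1,a_2>0$.*

Regular priors meet all the conditions that Hu et al. place on the prior and on $h$. Restricting to them makes the negative results stronger. Lemma 1 in the appendix shows that $R_\rho$ is uniquely defined for them.

**Assumption 3.** *The data term is $g(x)=\frac12\|Ax-y\|^2$, and $0<\gamma\tau\le1$.*

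This allows every regularization weight and arbitrarily small steps.

**Theorem 1.** *Let Assumptions 1 and 3 hold, and fix $A$, $H$ and $\sigma$.*

*(a) If $\rho$ is a multiple of $z^2$, then $Hx^k$ converges and $r_k\to0$ geometrically, for every regular prior, every $y$ and every $x^0$.*

*(b) Suppose that $\rho$ is not a multiple of $z^2$ and that $\dim H(\ker A)\ge4$. For every $Y>0$ there are a regular prior and a constant $c>0$ with the following property. For each $\|y\|\le Y$, each admissible $(\gamma,\tau)$, and Lebesgue-almost every $x^0$, the sequence $Hx^k$ is bounded and*

$$\liminf_{k\to\infty}r_k\ge c.$$

Part (a) is standard and is included for contrast. In part (b), a single prior defeats all admissible parameters. When $H$ is invertible, the rank condition only asks that $A$ miss four dimensions. The conclusion holds even for $\rho(z)=z^2+10^{-6}|z|$.

For super-resolution, much more is true.

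**Assumption 4.** *Every nonzero vector in the row space of $H$ has at least three nonzero entries.*

Equivalently, $Hx$ determines no nontrivial linear combination of two pixels. Section 5 verifies this for periodic bicubic downsampling.

**Theorem 2.** *(a) Let Assumptions 1 and 4 hold. Suppose that $\rho(z)/z^q$ has a finite positive limit as $z\to\infty$, where $q>0$ is not an even integer. For every bounded Lipschitz map $\Phi:\mathbb R^p\to\mathbb R^n$ and all $\sigma,\eta>0$, there is a regular prior such that*

$$\sup_{s\in\mathbb R^p}\big\|R_\rho(s)-\tfrac12H^+s-\Phi(s)\big\|\le\eta .$$

*This prior also satisfies $\operatorname{Lip}(HR_\rho)\le\frac12+\operatorname{Lip}(H\Phi)+\eta$ and $\operatorname{Lip}(HR_2)\le\frac23$.*

*(b) If $\rho(z)=|z|$ and Assumption 4 fails, then this approximation is impossible for some $\Phi$ and $\eta$.*

Part (a) includes the $\ell_1$, Charbonnier and Huber losses. On a compact set, any continuous map from low-resolution to high-resolution images is therefore arbitrarily close to the optimal network of a regular prior. For the same prior, DRP with $R_2$ and $\gamma\tau=1$ satisfies $r_{k+1}\le\frac23r_k$.

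This freedom gives a lower bound that covers acceleration, line search and every other modification of DRP. An *$\eta$-solver* is an adaptive, possibly randomized algorithm that knows everything except the prior. It sees the prior only by calling a map $\widehat R$ with $\sup_s\|\widehat R(s)-R_\rho(s)\|\le\eta$.

**Corollary 1.** *There are absolute constants $c,C,p_0>0$ with the following property. Assume the hypotheses of Theorem 2(a) and Assumption 3, with $p\ge p_0$ and any $\eta>0$. Suppose that an $\eta$-solver returns $x$ with $r(x)\le c\sigma$, with probability at least $1/2$, for every allowed $\widehat R$ and every regular prior satisfying*

$$\operatorname{Lip}(HR_2)\le\tfrac23,\qquad \operatorname{Lip}(HR_\rho)\le C\sqrt p\,\big(1+\|AH^+\|^2/\tau\big).$$

*Then it makes at least $2^{cp}$ calls in the worst case.*

The proof combines Theorem 2 with the known hardness of Brouwer fixed points (Hirsch et al., 1989; Babichenko, 2016). It holds for every $A$, including injective ones.

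The last result returns to the invertible degradations analyzed by Hu et al.

**Theorem 3.** *Let $\rho(z)=|z|$, let $0<\mu\le\lambda$, and let Assumption 3 hold.*

*(a) If $\mu I\preceq H^{\mathsf T}H\preceq\lambda I$, then for every regular prior and every $t\ge1$,*

$$\frac1t\sum_{k=1}^tr_k^2\le\frac{4\,(f(x^0)-\inf f)}{\gamma\tau^2\,t}+4\,n\sigma^2\frac\lambda\mu .$$

*(b) There is an absolute constant $c>0$ such that, for all $n\ge4$ and $\sigma>0$, some such $H$, some regular prior and some $(A,y)$ give*

$$\liminf_{k\to\infty}r_k^2\ge c\,n\sigma^2\frac\lambda\mu$$

*for each admissible $(\gamma,\tau)$ and almost every $x^0$. One may take $A=0$ and $y=0$.*

Part (a) follows the usual argument for mismatched networks. Part (b) shows that the error term reflects persistent motion of the iterates, so it cannot be removed by choosing another objective. The worst-case floor for a restoration network exceeds that for a denoiser by a factor of order $\lambda/\mu$.

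## 5 Examples

### 5.1 Two Pixels

A first-order calculation illustrates the mechanism. Multiply the standard Gaussian density on $\mathbb R^2$ by $\exp(\epsilon(2x_1+x_2)^3)$, with the cubic cut off far from the origin. By (6) below, the mean moves by approximately $\epsilon(30,15)$ and the pixelwise median by approximately $\epsilon(22,14)$.

The factor is constant along $(1,-2)$, and the mean does not move in that direction. The median does, because the two pixels inherit different skewness. Our constructions let the skewness vary slowly along such flat directions. This prescribes a drift, which may rotate, at almost no cost in convexity.

### 5.2 Bicubic Super-Resolution

Let $H=H_1\otimes H_2$, where each factor is periodic box, bilinear or antialiased bicubic downsampling by an integer $d\ge2$ dividing the side length. The translates of each filter by multiples of $d$ sum to a constant. Hence $H_j$ annihilates the complex exponential of frequency $2\pi/d$. That vector has no zero entry, so the row space of $H_j$ contains no coordinate vector.

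View a nonzero element of the row space of $H$ as an image. Each of its nonzero rows and columns has at least two nonzero entries, so it has at least four. Thus Assumption 4 holds.

## 6 Conclusion

Within the losses of Assumption 1, the convergence theory of DRP cannot be extended beyond the square. The obstruction is present with perfect training and strongly log-concave priors. A convergence guarantee for $\ell_1$-trained networks must therefore use further properties of the data or the architecture, or allow an error floor.

## Limitations

These are worst-case results. The priors are anisotropic perturbations of Gaussians and are not models of natural images, so the results do not contradict the good empirical behavior of DRP. In Theorem 1(b), the prior depends on $Y$, the constant $c$ may be small, and $A$ cannot be injective. Corollary 1 covers every positive precision but not exact real-valued calls. We analyze exact proximal steps, whereas Hu et al. implement them with a few conjugate-gradient iterations. SSIM and perceptual losses are not covered.

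## A Theoretical Analysis

### A.1 Preliminaries

Write $C_b^\infty$ for the bounded smooth functions whose derivatives of all orders are bounded. Let $\|v\|_{C^2}$ be the largest of the suprema of $|v|$, $\|\nabla v\|$ and $\|\nabla^2v\|$. Let $\|S\|_{BL}=\sup\|S\|+\operatorname{Lip}(S)$. Put $\kappa=\gamma\tau$.

**Reduced iteration.** Let $P$ be the orthogonal projector onto $(A\ker H)^\perp$, and put $\tilde A=PAH^+$. Then

$$\tilde g(s):=\min_{Hx=s}g(x)=\tfrac12\|\tilde As-Py\|^2 .$$

With $D=\tilde A^{\mathsf T}\tilde A$ and $b=\tilde A^{\mathsf T}y$, the sequence $s^k=Hx^k$ follows the update

$$s^+=(I+\gamma D)^{-1}\big[s+\kappa(HR_\rho(s)-s)+\gamma b\big].\tag{1}$$

Here $\ker D=H(\ker A)$, $b\in\operatorname{range}D$, and $\|D\|\le\|AH^+\|^2$.

Dividing $H,s,A,y$ by $\sigma$ preserves the iterates $x^k$ and divides $r_k$ by $\sigma$. We therefore take $\sigma=1$ in Sections A.3 to A.6.

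**Log-concavity.** A density $e^{-V}$ is $a$-strongly log-concave if $V-\frac a2\|\cdot\|^2$ is convex. Its marginals are then $a$-strongly log-concave, and its covariance is at most $I/a$ (Brascamp and Lieb, 1976). Under a regular prior, the law of $Hx$ is thus $a$-strongly log-concave for some $a>0$. Differentiating the posterior mean gives

$$0\preceq\nabla(HR_2)(s)=\sigma^{-2}\operatorname{Cov}(Hx\mid s)\preceq(1+a\sigma^2)^{-1}I.\tag{2}$$

**Lemma 1.** *Let $\rho$ satisfy Assumption 1, and let $X$ have a positive, strongly log-concave density $\pi$ on $\mathbb R$. Then $J(a)=\mathbb E\rho(X-a)$ has exactly one critical point, which is its unique minimizer.*

*Proof.* We have $J(a)=\int_0^\infty\mathbb P(|X-a|>z)\,d\rho(z)$. The Gaussian decay of $\pi$ permits differentiation, so

$$\frac{J'(a)}{\pi(a)}=\int_0^\infty\Big[\frac{\pi(a-z)}{\pi(a)}-\frac{\pi(a+z)}{\pi(a)}\Big]d\rho(z).$$

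For each $z>0$, the integrand increases strictly in $a$ from $-\infty$ to $+\infty$. By monotone convergence, so does the integral. ∎

### A.2 Perturbing a Gaussian Posterior

Let $w\sim\mathcal N(0,I_n)$, with density $G$. Let $K$ be an $n\times n$ matrix with nonzero rows $k_i$. For $\|v\|_{C^2}\le\frac12$, Lemma 1 lets us define

$$\mathcal B_K(v)_i=\arg\min_a\ \mathbb E\big[\rho(k_i\cdot w-a)\,e^{v(w)}\big].$$

Its linearization at $v=0$ will be

$$\mathcal L_K[v]_i=\frac1{d_i}\,\mathbb E\big[\rho(k_i\cdot w)\;k_i\cdot\big(w\,v(w)-\nabla v(w)\big)\big],\tag{3}$$

where

$$d_i=\mathbb E\Big[\big(\rho(k_i\cdot w)-\rho(\|k_i\|)\big)\Big(\frac{(k_i\cdot w)^2}{\|k_i\|^2}-1\Big)\Big].$$

The last integrand is nonnegative, continuous and not identically zero, so $d_i>0$. By dominated convergence, $\mathcal L_K$ is continuous in $K$ as an operator on $C^2$. Formula (3) also makes sense when $v$ and $\nabla v$ grow at most exponentially. In that case it is the limit of its values on smooth cutoffs of $v$.

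**Lemma 2.** *There are $\epsilon_1,C>0$ such that, whenever $\|v\|_{C^2},\|\tilde v\|_{C^2}\le\epsilon\le\epsilon_1$,*

$$\big\|\mathcal B_K(v)-\mathcal B_K(\tilde v)-\mathcal L_K[v-\tilde v]\big\|\le C\epsilon\|v-\tilde v\|_{C^2}.\tag{4}$$

*The constants depend only on $n$, $M$, an upper bound on the $\|k_i\|$, and positive lower bounds on the $\|k_i\|$ and $d_i$.*

*Proof.* Fix a row $k=k_i$. For a function $\chi$, put

$$J_\chi(a)=\mathbb E[\rho(k\cdot w-a)\chi(w)]=\int\rho(k\cdot w)\,(\chi G)\Big(w+\frac{ak}{\|k\|^2}\Big)dw .$$

Differentiating the last expression gives

$$J_1'(0)=0,\qquad J_1''(0)=d_i/\|k\|^2,\qquad \mathcal L_K[v]_i=-J_v'(0)/J_1''(0).$$

For $|a|\le1$, it also gives $|J_\chi'(a)|+|J_\chi''(a)|\le C\|\chi\|_{C^2}$ and $|J_1'''(a)|\le C$.

Since $\|e^v-1\|_{C^2}=O(\epsilon)$, we have $J_{e^v}'(0)=O(\epsilon)$ and $J_{e^v}''(a)=J_1''(0)+O(\epsilon+|a|)$. So $J_{e^v}'$ has a zero $a=O(\epsilon)$, which equals $\mathcal B_K(v)_i$ by Lemma 1. Define $\tilde a$ likewise. Using $\|e^v-e^{\tilde v}-(v-\tilde v)\|_{C^2}=O(\epsilon\|v-\tilde v\|_{C^2})$, we obtain

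$$\begin{aligned}0&=J_{e^v}'(a)-J_{e^v}'(\tilde a)+J'_{e^v-e^{\tilde v}}(\tilde a)\\&=\big(J_1''(0)+O(\epsilon)\big)(a-\tilde a)+J'_{v-\tilde v}(0)+O(\epsilon\|v-\tilde v\|_{C^2}).\end{aligned}$$

Solving for $a-\tilde a$ gives (4). ∎

Suppose that $\xi\mapsto v_\xi$ is bounded and Lipschitz into $C^2$. Since $\mathcal B_K(0)=0$, Lemma 2 gives

$$\big\|\epsilon^{-1}\mathcal B_K(\epsilon v_\xi)-\mathcal L_K[v_\xi]\big\|_{BL}=O(\epsilon),\tag{5}$$

where the norm is taken in $\xi$.

Next put $\bar\rho_i(z)=\mathbb E\rho(k_i\cdot w+z)$ and $\phi_i=\bar\rho_i'/\bar\rho_i''(0)$. For a vector $z$, write $\phi(z)=(\phi_i(z_i))_i$. If $v=e^{\alpha\cdot w}$, then $J_v(a)=e^{\|\alpha\|^2/2}\bar\rho_i(k_i\cdot\alpha-a)$, so

$$\mathcal L_K[e^{\alpha\cdot w}]=e^{\|\alpha\|^2/2}\,\phi(K\alpha).\tag{6}$$

Each $\phi_i$ is odd and real analytic. Gaussian convolution is injective on tempered distributions and maps the polynomials of each degree onto themselves. Hence $\phi_i$ is a polynomial only if $\rho$ is, and $\phi_i$ is linear only if $\rho$ is a multiple of $z^2$.

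**Lemma 3.** *Suppose that $\rho$ is not a polynomial, and that every nonzero vector orthogonal to the range of $K$ has at least three nonzero entries. Then $\psi\mapsto\mathcal L_K[\psi(Kw)]$ maps $C_c^\infty(\mathbb R^n)$ onto $\mathbb R^n$.*

*Proof.* By hypothesis, the range of $K$ projects onto every pair of coordinates. In particular, $K$ has no zero row. The image of our map is a subspace of $\mathbb R^n$, hence closed. Applying cutoffs to (6) shows that it contains $\phi(z)$ for all $z\in\operatorname{range}K$.

If the image is a proper subspace, then $\sum_ic_i\phi_i(z_i)=0$ on $\operatorname{range}K$ for some $c\ne0$, say with $c_1\neq0$. We use the usual argument for ridge functions (Diaconis and Shahshahani, 1984). For each $j\ne1$, differentiate along a vector of $\operatorname{range}K$ whose first entry is $1$ and whose $j$th entry is $0$. These derivatives remove every term but the first and leave $\phi_1^{(n-1)}=0$. Then $\rho$ is a polynomial, a contradiction. ∎

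### A.3 A Prior That Makes DRP Circulate

For $u\in\mathbb R^2$, let $u^\perp=(-u_2,u_1)$. Fix $F\in C_b^\infty(\mathbb R^2;\mathbb R^2)$ with

$$F(u)=u+u^\perp\ \text{ for }\|u\|\le2,\qquad F(u)\cdot u^\perp\ge\|u\|\ \text{ for }\|u\|\ge1.$$

For example, multiply $u+u^\perp$ by a smooth radial factor that equals $1$ for $\|u\|\le2$, equals $1/\|u\|$ for $\|u\|\ge3$, and is at least $1/\|u\|$ in between.

The construction takes the following data:

- a full-row-rank matrix $H_0\in\mathbb R^{p\times n}$, with an orthonormal basis $Z$ of its kernel, possibly empty;
- a matrix $U\in\mathbb R^{p\times2}$ with orthonormal columns, and a number $\beta\in(0,\frac12]$;
- functions $\psi_1,\psi_2\in C_b^\infty(\mathbb R^n)$ that are invariant under translation along the columns of $H_0^+U$.

Put $\Pi=I-UU^{\mathsf T}$ and $L=U^{\mathsf T}H_0$. For $\iota\in[0,1]$ and $\zeta\in\operatorname{range}\Pi$, define

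$$K(\iota)=\big[H_0^+(\iota UU^{\mathsf T}+\sqrt{1-\beta}\,\Pi),\ Z\big],\qquad \psi_{j,\zeta}(w)=\psi_j\big((1-\beta)H_0^+\zeta+K(\iota)w\big).$$

By invariance, $\psi_{j,\zeta}$ does not depend on $\iota$. Let $\mathcal M(\iota,\zeta)$ be the $2\times2$ matrix with columns $L\,\mathcal L_{K(\iota)}[\psi_{j,\zeta}]$. The prior has potential

$$V(x)=\tfrac12\|\epsilon^2Lx\|^2+\frac{\beta\|\Pi H_0x\|^2}{2(1-\beta)}+\tfrac12\|Z^{\mathsf T}x\|^2-\epsilon\sum_{j=1}^2F_j(\epsilon^2Lx)\,\psi_j(x).\tag{7}$$

**Proposition 1.** *Let $\iota_*\in\{0,1\}$ and $\zeta_0>0$. Suppose that $K(\iota_*)$ has no zero row and that*

$$\|\mathcal M(\iota_*,\zeta)-I\|\le\frac1{20\|F\|_{BL}}\qquad\text{for }\|\zeta\|\le\zeta_0.\tag{8}$$

*Then, for every sufficiently small $\epsilon>0$, the prior (7) is regular and has the following property. Let $H=(\Gamma UU^{\mathsf T}+\Pi)H_0$, where $\Gamma\ge1$ and $|\Gamma^{-1}-\iota_*|\le\epsilon$. Let $DU=0$, $\|D^+b\|\le\zeta_0/2$ and $0<\kappa\le1$. Then $s^k$ is bounded, and $\liminf r_k\ge\Gamma\epsilon/2$ for almost every $x^0$. The threshold on $\epsilon$ does not depend on $\Gamma,D,b,\gamma,\tau$.*

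*Proof.* In the coordinates $(\epsilon^2Lx,\Pi H_0x,Z^{\mathsf T}x)$, the potential is a fixed positive definite quadratic minus $\epsilon$ times a fixed $C_b^\infty$ function. The prior is therefore regular for small $\epsilon$.

*Step 1: the network.* Put $\iota=(\Gamma^2+\epsilon^4)^{-1/2}$, so that $|\iota-\iota_*|\le2\epsilon$. Without the last term of (7), the posterior would be the law of $m(s)+K(\iota)w$, where

$$m(s)=H_0^+\big(\iota^2\Gamma\,UU^{\mathsf T}s+(1-\beta)\Pi s\big).$$

Use the coordinates $u=\epsilon^2\iota^2\Gamma\,U^{\mathsf T}s$ and $\zeta=\Pi s$. The last term of (7) multiplies the density of $w$ by $e^{\epsilon v_{u,\zeta}}$, where

$$v_{u,\zeta}(w)=\sum_jF_j\big(u+\epsilon^2LK(\iota)w\big)\,\psi_{j,\zeta}(w).$$

Thus $R_\rho(s)=m(s)+\epsilon S(u,\zeta)$, with $S=\epsilon^{-1}\mathcal B_{K(\iota)}(\epsilon v_{u,\zeta})$.

As $\epsilon\to0$, uniformly over the allowed $\Gamma$,

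$$\Big\|S-\sum_jF_j(u)\,\mathcal L_{K(\iota_*)}[\psi_{j,\zeta}]\Big\|_{BL}\to0 .$$

To see this, apply (5) and then the continuity of $\mathcal L_K$ in $K$. It remains to replace $F_j(u+\epsilon^2LK(\iota)w)$ by $F_j(u)$ in (3). The difference, together with its derivatives of order at most two in $(u,w)$, is $O(\epsilon^2(1+\|w\|))$, so this costs $O(\epsilon^2)$.

Applying $L$ to the limit gives $\mathcal M(\iota_*,\zeta)F(u)$. By (8), there is a constant $C_1\ge1$ such that, for small $\epsilon$,

$$\|H_0S\|_{BL}\le C_1,\qquad \|LS(\cdot,\zeta)-F\|_{BL}\le\tfrac1{10}\ \text{ for }\|\zeta\|\le\zeta_0.\tag{9}$$

Decrease $\epsilon$ so that also $\epsilon\le\frac1{10}$, $4\epsilon C_1^2\le\beta$, and $\epsilon C_1<\beta\zeta_0/2$.

*Step 2: the iteration.* Define

$$X=LS-\epsilon\Gamma^{-2}u,\qquad \nu=\kappa\epsilon^3\iota^2\Gamma^2\in(0,\epsilon^3],\qquad \zeta^*=(D+\tau\beta I)^{-1}b.$$

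Substitute $R_\rho$ into (1). Using $DU=0$, $U^{\mathsf T}b=0$ and $1-\iota^2\Gamma^2=\epsilon^4\iota^2$, we get

$$U^{\mathsf T}(s^+-s)=\kappa\Gamma\epsilon X,\qquad u^+=u+\nu X,\tag{10}$$

$$\zeta^+-\zeta^*=(I+\gamma D)^{-1}\big[(1-\kappa\beta)(\zeta-\zeta^*)+\kappa\epsilon\Pi H_0S\big].\tag{11}$$

We have $\|\zeta^*\|\le\|D^+b\|\le\zeta_0/2$. Equation (11) gives $\limsup\|\zeta^k-\zeta^*\|\le\epsilon C_1/\beta<\zeta_0/2$. So every orbit satisfies $\|\zeta^k\|\le\zeta_0$ from some time on. Also $\|u^+\|\le(1-\nu\epsilon\Gamma^{-2})\|u\|+\nu C_1$, so every orbit is bounded.

*Step 3: outside the unit disk.* Let $\|\zeta\|\le\zeta_0$. If $1\le\|u\|\le2$, then (9) gives $X\cdot u>0$, so $\|u^+\|\ge\|u\|$. If $\|u\|\ge2$, then $\|u^+\|\ge2(1-\nu\epsilon)-\nu C_1\ge1$. Thus the condition $\|u\|\ge1$ persists. While it holds,

$$\|X\|\ge X\cdot u^\perp/\|u\|\ge\tfrac9{10},$$

and (10) gives a residual of at least $\frac9{10}\Gamma\epsilon$. This proves the residual bound for every orbit that does not eventually remain in

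$$\Omega=\{\|u\|\le1,\ \|\zeta\|\le\zeta_0\}.$$

*Step 4: the remaining orbits form a null set.* We use a cone argument from stable manifold theory (Shub, 1987). Let $\mathcal T$ be the closed set of points whose entire forward orbit lies in $\Omega$. For two such orbits, write $\Delta_u$ and $\Delta_\zeta$ for the distances between their coordinates. By (9), (10) and (11),

$$\Delta_u^+\ge\Delta_u+\nu\big(\tfrac45\Delta_u-C_1\Delta_\zeta\big),\qquad \Delta_\zeta^+\le(1-\kappa\beta)\Delta_\zeta+\kappa\epsilon C_1(\Delta_u+\Delta_\zeta).$$

Suppose that $\Delta_\zeta\le\Delta_u/(2C_1)$. Then $\Delta_u^+\ge(1+\frac3{10}\nu)\Delta_u$. Since $4\epsilon C_1^2\le\beta$, we also have $\Delta_\zeta^+\le\Delta_u/(2C_1)$. The supposition therefore persists, and $\Delta_u$ grows without bound unless it is zero. Hence $\mathcal T$ contains at most one point for each $\zeta$, and it is null by Fubini's theorem.

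Up to an invertible affine map, the update is

$$(u,\zeta)\mapsto\big((1-\nu\epsilon\Gamma^{-2})u,\ (1-\kappa\beta)\zeta\big)+\big(\nu LS,\ \kappa\epsilon\Pi H_0S\big).$$

The linear part has singular values at least $\frac12$. The other part has Lipschitz constant at most $2\epsilon C_1\le\frac14$. So the update has a Lipschitz inverse, and all iterated preimages of $\mathcal T$ are null. Since $H$ is onto, the corresponding set of $x^0$ is null as well. ∎

### A.4 Proof of Theorem 1

**(a)** By (2), the update (1) is a contraction with factor at most $1-\kappa+\kappa/(1+a)<1$.

**(b)** We apply Proposition 1 with $H_0=H$ and $\Gamma=\iota_*=1$. The matrix $K(1)$ is invertible. It remains to choose $U$, $\beta$ and the $\psi_j$.

Let $Q$ be the orthogonal projector onto $\ker D=H(\ker A)$. The matrix $QH$ has rank at least four. Relabel the pixels so that its first four columns are independent, and call their span $W$.

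Let $\phi^0$ be the map $\phi$ for the matrix $[H^+,Z]$. No $\phi_i^0$ is linear, so there are $a_1,a_2\in\mathbb R$ with

$$\phi^0_{2j-1}(a_j)\ne a_j\,\phi^0_{2j}(1),\qquad j=1,2.\tag{12}$$

Put $z^j=a_je_{2j-1}+e_{2j}$. Let the columns of $U$ be an orthonormal basis of the orthogonal complement of $\{QHz^1,QHz^2\}$ in $W$. Then $DU=0$ and $L=U^{\mathsf T}QH$. On the first four coordinates, the kernel of $L$ is exactly $\operatorname{span}(z^1,z^2)$. Hence the vectors $\ell_j=Le_{2j-1}$ form a basis of $\mathbb R^2$, and $Le_{2j}=-a_j\ell_j$.

As $\beta\to0$, the matrix $K=K(1)$ tends to $[H^+,Z]$. Fix $\beta>0$ so small that (12) also holds for the map $\phi$ of $K$. Since $\phi_i(0)=0$,

$$L\phi(\theta z^j)=\Lambda_j(\theta)\,\ell_j,\qquad \Lambda_j(\theta)=\phi_{2j-1}(\theta a_j)-a_j\phi_{2j}(\theta).$$

The analytic function $\Lambda_j$ is nonzero at $\theta=1$. It therefore vanishes to some finite order $n_j$ at $\theta=0$.

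Put $\alpha^j=(KK^{\mathsf T})^{-1}z^j$. Direct multiplication gives $KK^{\mathsf T}L^{\mathsf T}=H^+U$, so $(H^+U)^{\mathsf T}\alpha^j=Lz^j=0$. Functions of $\alpha^j\cdot x$ thus have the required invariance. By (6), for every $m\in\mathbb R^n$,

$$L\,\mathcal L_K\big[e^{\theta\alpha^j\cdot(m+Kw)}\big]=e^{\theta\alpha^j\cdot m+\theta^2\|K^{\mathsf T}\alpha^j\|^2/2}\,\Lambda_j(\theta)\,\ell_j .$$

Differentiating $n_j$ times at $\theta=0$ gives

$$L\,\mathcal L_K\big[(\alpha^j\cdot(m+Kw))^{n_j}\big]=\Lambda_j^{(n_j)}(0)\,\ell_j .$$

The right side is nonzero and independent of $m$. Suitable linear combinations $\psi_1,\psi_2$ of the two functions $(\alpha^j\cdot x)^{n_j}$ therefore give $\mathcal M(1,\zeta)=I$ for all $\zeta$.

To make them bounded, set $\zeta_0=1+2\max_{\|y\|\le Y}\|D^+b\|$. Multiply each power by $\chi(\alpha^j\cdot x/N)$, where $\chi\in C_c^\infty(\mathbb R)$ equals $1$ near zero. The resulting functions lie in $C_b^\infty$ and keep their invariance. By (3) and dominated convergence, $\mathcal M(1,\zeta)\to I$ uniformly on $\|\zeta\|\le\zeta_0$ as $N\to\infty$. Thus (8) holds for large $N$, and Proposition 1 gives the result. ∎

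### A.5 Proof of Theorem 2

**(a)** Scale $\rho$ so that $\rho(z)/z^q\to1$. Let $Z$ be an orthonormal basis of $\ker H$, and split $w=(w',w'')\in\mathbb R^p\times\mathbb R^{n-p}$. Let $\mathcal L_\infty$ be the operator (3) for the loss $|z|^q$ and the matrix $[0,Z]$. This loss is not a polynomial. By Assumption 4 and Lemma 3, there are $\psi_1,\dots,\psi_n\in C_c^\infty(\mathbb R^{n-p})$ with $\mathcal L_\infty[\psi_i(w'')]=e_i$.

Choose a Schwartz probability density $\varphi$ on $\mathbb R^p$ with compactly supported Fourier transform. Dilate it so that $\sup\|\Phi*\varphi-\Phi\|\le\eta/2$. Dividing Fourier transforms shows that $\varphi$ is the convolution of a Schwartz function $\tilde\varphi$ with the density of $\mathcal N(0,2I)$. Then $\Psi=\Phi*\tilde\varphi$ lies in $C_b^\infty$ and satisfies

$$\mathbb E\,\Psi(s+\sqrt2\,w')=(\Phi*\varphi)(s).$$

For large $\omega$, take the prior with potential

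$$V(x)=\tfrac12\|Hx\|^2+\frac{\|Z^{\mathsf T}x\|^2}{2\omega^2}-\frac1\omega\sum_{i=1}^n\Psi_i(2Hx)\,\psi_i(Z^{\mathsf T}x/\omega).$$

In the coordinates $(Hx,Z^{\mathsf T}x/\omega)$, its Hessian is $I+O(1/\omega)\succeq\frac12I$. So the prior is regular, and (2) gives $\operatorname{Lip}(HR_2)\le\frac23$.

Put $K_\omega=[H^+/(\sqrt2\,\omega),Z]$. The posterior is the law of $\frac12H^+s+\omega K_\omega w$, with the density of $w$ multiplied by $e^{v_s/\omega}$, where

$$v_s(w)=\sum_i\Psi_i(s+\sqrt2\,w')\,\psi_i(w'').$$

Therefore

$$R_\rho(s)=\tfrac12H^+s+\omega\,\mathcal B_{K_\omega}(v_s/\omega),$$

where $\mathcal B$ is formed with the loss $\rho_\omega(z)=\omega^{-q}\rho(\omega z)$.

These losses share a polynomial bound, and $\rho_\omega(z_\omega)\to|z|^q$ whenever $z_\omega\to z\ne0$. By dominated convergence, the $d_i$ have positive limits, and the corresponding operators $\mathcal L_{K_\omega}$ tend to $\mathcal L_\infty$ in operator norm. In particular, the constants of Lemma 2 are uniform for large $\omega$.

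The rows of $[0,Z]$ involve only $w''$, so independence in (3) gives

$$\mathcal L_\infty[v_s]=\sum_i\mathbb E\,\Psi_i(s+\sqrt2\,w')\,e_i=(\Phi*\varphi)(s).$$

By (5), $\|R_\rho-\frac12H^+-\Phi*\varphi\|_{BL}\to0$ as $\omega\to\infty$. Since $\operatorname{Lip}(H\Phi*\varphi)\le\operatorname{Lip}(H\Phi)$, both remaining claims follow.

**(b)** We use two known bounds. Every log-concave density on $\mathbb R^2$ with mean zero and identity covariance is at most $Ce^{-\|\xi\|/C}$, for an absolute $C$ (Kim and Samworth, 2016). Every log-concave density on $\mathbb R$ with variance one is at least $1/\sqrt{12}$ at its median (Bobkov, 1999).

Let $\xi$ have a positive density of the first kind, and let $\mathfrak m(\theta)$ be the median of $\theta\cdot\xi$. This function is homogeneous of degree one. For $\theta\ne0$, implicit differentiation gives

$$\nabla\mathfrak m(\theta)=\mathbb E[\xi\mid\theta\cdot\xi=\mathfrak m(\theta)].$$

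For unit $\theta$, the first bound controls the numerator of this conditional expectation and the second controls its denominator. So $\mathfrak m$ is $C'$-Lipschitz, for an absolute $C'$.

If Assumption 4 fails, there is a unit vector $c$ such that $c\cdot Hx=a_1x_i-a_2x_j$ for some pixels $i\ne j$. Standardize the posterior of $(x_i,x_j)$, and apply the Lipschitz bound to the two linear forms $a_1x_i$ and $a_2x_j$. With (2), this gives

$$|c\cdot HR_\rho(s)-c\cdot HR_2(s)|\le C'\sqrt{\operatorname{Var}(c\cdot Hx\mid s)}\le C'.$$

Since $HR_2$ is $1$-Lipschitz, every regular prior satisfies

$$|c\cdot H(R_\rho(s)-R_\rho(\tilde s))|\le\|s-\tilde s\|+2C'.$$

A map $\Phi$ for which $c\cdot H\Phi$ changes by a sufficiently large amount over a unit distance therefore cannot be approximated. ∎

### A.6 Proof of Corollary 1

We use the following result of Babichenko (2016), which extends Hirsch et al. (1989) to randomized algorithms.

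*There are absolute constants $L_0,\epsilon_0,c_0>0$ such that the following holds for all large $p$. Suppose that an algorithm finds $u$ with $\|T(u)-u\|_\infty\le\epsilon_0$, with probability at least $1/2$, for every $T:[0,1]^p\to[0,1]^p$ that is $L_0$-Lipschitz in the supremum norm. Then it evaluates $T$ at least $2^{c_0p}$ times in the worst case.*

Given such a $T$, let $\bar s$ be the projection of $s$ onto the cube. Put

$$\Phi(s)=H^+\big[(D/\tau+I/2)\,T(\bar s)-b/\tau\big],\qquad \widehat R(s)=\tfrac12H^+s+\Phi(s).$$

Apply Theorem 2(a) with accuracy $\min\{\eta,1,\epsilon_0/(4\|H\|)\}$. The resulting prior meets the Lipschitz conditions of the corollary, because $T$ is $L_0\sqrt p$-Lipschitz in the Euclidean norm. The map $\widehat R$ is allowed for this prior, and each call to it costs one evaluation of $T$.

For $s=Hx$, equation (1) gives

$$r(x)\ge\big\|(I+\gamma D)^{-1}(D/\tau+I/2)(T(\bar s)-s)\big\|-\frac{\epsilon_0}4\ge\frac12\|T(\bar s)-s\|-\frac{\epsilon_0}4,$$

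where the last step uses $\gamma\le1/\tau$. Thus $r(x)\le\epsilon_0/4$ implies $\|T(\bar s)-\bar s\|_\infty\le\|T(\bar s)-s\|\le\epsilon_0$. The corollary follows with $c=\min\{c_0,\epsilon_0/4\}$. ∎

### A.7 Proof of Theorem 3

**(a)** The posterior is $(\mu/\sigma^2)$-strongly log-concave, and a median lies within one standard deviation of the mean. Hence $e^k=H(R_\rho-R_2)(s^{k-1})$ satisfies

$$\|e^k\|^2\le n\sigma^2\lambda/\mu.$$

Put $\tilde h=-\tau\sigma^2\log p_s$. Tweedie's formula gives $\nabla\tilde h(s)=\tau(s-HR_2(s))$, and (2) gives $\nabla^2\tilde h\preceq\tau I$. With $\Delta=s^k-s^{k-1}$, the update (1) reads

$$\nabla\tilde g(s^k)=-\Delta/\gamma-\nabla\tilde h(s^{k-1})+\tau e^k.$$

Since $H$ is invertible, $f(x)=\tilde g(Hx)+\tilde h(Hx)$. Convexity of $\tilde g$ and the bound $\gamma\tau\le1$ now give

$$f(x^k)-f(x^{k-1})\le-\Big(\frac1\gamma-\frac\tau2\Big)\|\Delta\|^2+\tau\|e^k\|\|\Delta\|\le-\gamma\tau^2\Big(\frac{r_k^2}4-\|e^k\|^2\Big).$$

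Summing over $k$ proves (a). The infimum of $f$ is finite because $p_s$ is bounded.

**(b)** Medians commute with scaling. The substitution $H=\sqrt\mu\,H'$, $x=\sigma x'/\sqrt\mu$ gives $r_k=\sigma r_k'$ and reduces the claim to $\sigma=\mu=1$. Write $\lambda=\Gamma^2$, and take $A=0$ and $y=0$.

First let $n=4$. In Proposition 1, choose $H_0=I$, $\beta=\frac12$, $\iota_*=0$, and

$$U^{\mathsf T}=\frac1{\sqrt3}\begin{pmatrix}1&1&1&0\\1&-1&0&1\end{pmatrix}.$$

The vectors orthogonal to the range of $K(0)=\Pi/\sqrt2$ have the form $(c_1+c_2,\ c_1-c_2,\ c_1,\ c_2)$. A nonzero one has at least three nonzero entries. Lemma 3 therefore provides $\tilde\psi_j\in C_c^\infty$ with $\mathcal L_{K(0)}[\tilde\psi_j(K(0)w)]=Ue_j$.

Put $\psi_j(x)=\tilde\psi_j(\Pi x)$. Then $\mathcal M(0,0)=I$, so (8) holds for some $\zeta_0>0$ by continuity. Proposition 1 gives an absolute $\epsilon>0$ such that, for all $\Gamma\ge1/\epsilon$, the degradation $H=\Gamma UU^{\mathsf T}+\Pi$ has $\liminf r_k\ge\Gamma\epsilon/2$. The eigenvalues of $H^{\mathsf T}H$ are $1$ and $\Gamma^2$, as required.

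For $\Gamma<1/\epsilon$, use $H=I$ instead. Theorem 1(b) gives an absolute $c'>0$ with $\liminf r_k\ge c'\ge c'\epsilon\Gamma$.

For general $n$, take $\lfloor n/4\rfloor\ge n/7$ independent copies. Give any remaining pixels a standard Gaussian prior and the identity degradation. The posterior and the iteration split over the blocks, and the squared residuals add. This gives $\liminf r_k^2\ge c\,n\Gamma^2$ for almost every $x^0$. ∎
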